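\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\es}{\varepsilon^*}

\title{The Narrowest Valid Intervals for Optimal Values\\ in Tabular Reinforcement Learning with Gaussian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value tracking methods attach intervals to the optimal value of a Markov decision process (MDP). We ask how narrow a valid interval can be when many policies are nearly tied. We study tabular MDPs with known transitions, horizon $H$, and Gaussian rewards of known variance $\sigma^2$, and prove three results. First, in every such MDP with at least two actions per state and $n$ observations per state--action pair, the minimax width is $H\sigma/\sqrt n$ up to logarithmic factors. Second, for every deterministic episodic MDP with arbitrary fixed visit counts, we give a combinatorial formula for the minimax width, up to logarithmic factors, and a version that accounts for the policy gaps. In these MDPs, estimating the optimal value is nearly as hard as evaluating all policies at once. Third, on the $L\times L$ gridworld with north and east moves and $n$ observations per pair, the minimax width has order $L\sigma/\sqrt n$ with no logarithmic factor. There, any estimator that reduces the worst-case bias below a small constant fraction of this width has worst-case variance at least $\exp(L^{1/2-o(1)})\sigma^2/n$. One interval built from a few posterior draws attains all the upper bounds. In contrast, the coverage of the equal-tailed credible interval under a flat prior is exponentially small in $L$ on the gridworld with constant rewards.
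\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) estimates the best achievable return from noisy experience. The maximum of noisy estimates tends to exceed the true maximum, and this maximization bias builds up over successive decisions \citep{thrun}. Double estimators remove the upward bias but introduce a downward one \citep{hasselt}. Any statement of uncertainty about an optimal value has to take a position on this bias: it must either correct for it or leave room for it.

A satisfactory interval should have three properties. (i) \emph{Validity}: it covers the true value at the stated rate, whether or not actions are tied. (ii) \emph{Sharpness}: no valid interval is much narrower in the environment at hand. (iii) \emph{Efficiency}: it costs little more than a point estimate.

The Kalman temporal difference (KTD) framework \citep{geist} approaches uncertainty through the measurement equation
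\begin{equation}\label{eq:ktd}
\text{reward}=Q_\theta(s,a)-\gamma\max_{a'}Q_\theta(s',a')+\text{Gaussian noise}.
\end{equation}
\citet{shih} sample the parameter $\theta$ in a model of this type by Langevin dynamics and form intervals from the sampled values. They assess coverage in an indoor escape gridworld, where every route of north and east moves is optimal. Their work raises a question that convergence theory for the sampler cannot answer: with so many tied policies, how narrow can a valid interval be?

Let $\tau=\sigma/\sqrt n$ be the standard error of one mean reward. In an episode of length $H$, the estimated value of a fixed policy has standard error at most $\tau\sqrt H$, while the maximization bias can have order $\tau H$. One might hope to remove the bias and recover the smaller scale. For tabular MDPs with known transitions and Gaussian rewards, we show that this is impossible and identify the correct scale.
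\begin{itemize}
\item With equal counts and at least two actions per state, the minimax width is $\tau H$ up to logarithmic factors. This holds for each transition kernel separately (Theorem~\ref{thm:all}).
\item With deterministic episodic transitions and arbitrary fixed counts, the width is determined up to logarithmic factors by two trajectories that separate and rejoin. One adds the standard errors of their separate detours. Restricting to near-optimal trajectories gives a gap-dependent rate (Theorem~\ref{thm:det}).
\item On the north--east gridworld with equal counts, no estimator improves on the worst-case error of the plug-in estimator by more than a constant factor. Reducing the bias further requires a stretched-exponential variance (Theorem~\ref{thm:grid}).
\end{itemize}
The last result differs from the usual behavior of nonsmooth functionals. On a simple chain of binary choices, polynomial approximation removes all but a vanishing fraction of the bias \citep{cailow}. The plane leaves room for a recursive construction that defeats every such correction.

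\paragraph{Related Works}
\citet{luedtke} and \citet{shi} give asymptotic intervals that allow non-unique optimal policies, and \citet{hirano} rule out locally unbiased estimation at ties. These results do not determine how the best width grows with the environment. \citet{khamaru} prove instance-dependent lower bounds for optimal values by two-point arguments. In our episodic model, such arguments cannot exceed order $\tau\sqrt H$. Recent work develops anytime-valid bounds for MDPs \citep{kueffner} and posteriors for optimal values \citep{ho}. In Gaussian linear contextual bandits, the optimal value can be much easier to estimate than a good policy \citep{kong}. Corollary~\ref{cor:all} rules out such a gap in deterministic episodic tabular MDPs with fixed counts.

Our interval combines known ideas: in-sample and out-of-sample bounds on an optimum \citep{mak,mannor,hasselt}, and sample splitting by added noise \citep{rasines}. The contribution is its optimality. The lower bounds use moment matching, in the two-sided form of \citet{lepski} and \citet{cailow} and the one-sided form of \citet{juditsky} and \citet{blanchard}. On the grid, applying \citet{cailow} along the diagonal gives the lower bound $\tau L/\sqrt{\log L}$. Hiding a rewarding trail in pure noise does no better, because trails much stronger than $\tau/\sqrt{\log L}$ per step are detectable \citep{maze,chatterjee}. We instead hide the trail among decoys at every scale. Recursive substitution was used in a similar spirit for edit distance by \citet{andoni}.

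\section{Background}

\subsection{Markov Decision Process}

We consider a finite MDP with a start state $s_0$, a known transition kernel, and $p$ state--action pairs, denoted by $e$. It is one of two types. A \emph{discounted} MDP has $\gamma<1$, and we put $H=1/(1-\gamma)$. An \emph{episodic} MDP has $\gamma=1$ and states in layers $0,\dots,H$. Layer $0$ is $\{s_0\}$, layer $H$ is a single terminal state, and every action leads to the next layer.

A deterministic policy $\rho$ has an occupancy vector $x^\rho\in\R^p$, which lists the expected discounted number of visits to each pair. Its entries are nonnegative and sum to $H$. For mean rewards $r\in\R^p$, the optimal value and the gap of a policy are
\[
V(r)=\max_\rho\ip{r}{x^\rho},\qquad g_r(x^\rho)=V(r)-\ip{r}{x^\rho}.
\]

The data consist of $n_e\ge1$ independent $N(r_e,\sigma^2)$ rewards for each pair, with $n_e$ fixed and $\sigma$ known. The sample means are sufficient:
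\begin{equation}\label{eq:data}
Y=r+z,\qquad z_e\sim N(0,\tau_e^2)\ \text{independently},\qquad \tau_e=\sigma/\sqrt{n_e}.
\end{equation}
We write $\|x\|=(\sum_e\tau_e^2x_e^2)^{1/2}$ for the standard error of $\ip Yx$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

For $\cC\subseteq\R^p$, define the \emph{minimax radius}
\[
\es(\cC)=\inf\Big\{\varepsilon:\ \text{some estimator $\hat V$ has }\ \inf_{r\in\cC}\Pr\nolimits_r\big(|\hat V-V(r)|\le\varepsilon\big)\ge\tfrac34\Big\}.
\]
Estimators may be randomized and may depend on $\cC$. Suppose that, throughout $\cC$, an interval covers $V(r)$ with probability at least $7/8$ and has length at most $w$ with probability at least $7/8$. Taking its midpoint shows that $w\ge2\es(\cC)$. Lower bounds on $\es$ therefore apply to every valid interval.

\subsection{The Kalman Temporal Difference Posterior}\label{sec:post}

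Consider a deterministic episodic MDP with one parameter $\theta_e=Q_\theta(s,a)$ per pair. Let $h_e(\theta)=Q_\theta(s,a)-\max_{a'}Q_\theta(s',a')$, where the maximum is zero at the terminal state. With a flat prior and a pseudo-population size $\mathcal N$ in the sense of \citet{shih}, equation \eqref{eq:ktd} gives the posterior
\begin{equation}\label{eq:post}
\nu_{\mathcal N}(\theta)\propto\exp\Big\{-\frac{\mathcal N}{\sum_en_e}\sum_e\frac{(Y_e-h_e(\theta))^2}{2\tau_e^2}\Big\}.
\end{equation}
The map $h$ is a composition of shears, one per layer, so it is a bijection that preserves volume. Hence $h(\theta)$ is Gaussian with mean $Y$ under \eqref{eq:post}. For $\mathcal N=\sum_en_e$, a posterior draw is the optimal $Q$-function for the rewards $Y+z'$, where $z'$ is an independent copy of $z$. This is tabular randomized value iteration \citep{osband}. In a general MDP, we use the term \emph{posterior draw} for the same construction.

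\section{The Posterior Bracket}

\subsection{The Algorithm}

The upper tail of the posterior gives a valid upper limit. For the lower limit, we choose a policy with one posterior draw and evaluate it with the reflection of that draw about the data.

\begin{algorithm}[ht]
\caption{Posterior bracket at level $1-\alpha$}\label{alg}
\textbf{Sampling:} Set $m=\lceil2/\alpha\rceil$. Draw independent copies $z^{(1)},\dots,z^{(m)}$ of the noise in \eqref{eq:data}.

\textbf{Upper limit:} Set $\overline V=\max_{j\le m}V(Y+z^{(j)})$.

\textbf{Lower limit:} Let $\hat x$ be the occupancy vector of an optimal policy for $Y+z^{(1)}$, with ties broken by a fixed rule. With $q=\Phi^{-1}(1-\alpha/2)$, set
\[
\underline V=\ip{Y-z^{(1)}}{\hat x}-\sqrt2\,q\,\|\hat x\|.
\]

\textbf{Output:} $[\underline V,\overline V]$.
\end{algorithm}

The algorithm solves $m$ planning problems. In a deterministic episodic MDP, it takes $O(mp)$ time and $O(p)$ memory. Forcing the first action gives an interval for any optimal $Q$-value. All proofs are in the Appendix.

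\begin{proposition}\label{prop:cover}
Under \eqref{eq:data}, Algorithm~\ref{alg} covers $V(r)$ with probability at least $1-\alpha$, for every $r$ and all counts.
\end{proposition}

\begin{remark}[Adaptive data]\label{rem:adapt}
Imagine that an infinite list of rewards is drawn in advance for each pair and revealed as the agent explores. The first $n_e$ entries obey \eqref{eq:data}, whatever the agent does. One may therefore report a bracket whenever the counts reach $2^jn_e$, using error level $\alpha/(j(j+1))$ for $j=1,2,\dots$. All reported intervals are then simultaneously valid. Conversely, an agent that tries each pair $e$ at most $n_e$ times can be simulated from these entries, so our lower bounds apply to it.
\end{remark}

\subsection{Optimality Theory}

\subsubsection{Arbitrary transitions with equal counts}

\begin{theorem}\label{thm:all}
Consider any discounted or episodic MDP in which every nonterminal state has at least two actions, and suppose that $\tau_e=\tau$ for all $e$. Then
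\[
\frac{c\,\tau H}{\log^{3/2}(2p)}\le\es(\R^p)\le C\,\tau H\sqrt{\log(2p)}.
\]
For every $r$ and $\delta\in(0,1)$, the bracket has length at most $C\tau H\sqrt{\log(2p/(\alpha\delta))}$ with probability at least $1-\delta$.
\end{theorem}

\subsubsection{Deterministic transitions with arbitrary counts}

Visit counts in a replay buffer are usually far from equal, and most policies are far from optimal. We now account for both facts in deterministic episodic MDPs.

Regard the pairs as edges of a layered graph, and identify each path with its indicator vector. Take two paths $P,P'$ from $s_0$ to the terminal state and cut them at their common states. This gives
\[
P-P'=C_1+\dots+C_u,
\]
where each $C_i$ is the difference of two distinct subpaths that share only their endpoints. We call the $C_i$ the \emph{detours} of the pair. For $\kappa>0$, define
\begin{align*}
D(P,P')&=\|P\|+\sum_{i=1}^u\|C_i\|,\\
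\Lambda_\kappa(r)&=\max\big\{\kappa D(P,P'):\ g_r(P)+g_r(P')\le\kappa D(P,P')\big\}.
\end{align*}
The constraint is satisfied when $P=P'$ is optimal. Write $\Lambda(r)=\Lambda_1(r)$. The quantity $\Lambda_\kappa(r)$ is nondecreasing in $\kappa$, and it equals $\Lambda(r)$ computed with all counts divided by $\kappa^2$.

To express optimality at given gaps, let
\[
\cC(r)=\{r':\ g_{r'}(P)\ge g_r(P)-\Lambda(r)\ \text{for every path }P\}.
\]
These are the instances whose policies are as well separated as those of $r$, up to the resolution $\Lambda(r)$.

\begin{theorem}\label{thm:det}
Consider any deterministic episodic MDP with any fixed counts. For $\delta\in(0,1)$, let
\[
\kappa=16\,(\lceil\log_2H\rceil+2)\sqrt{2\log(4(m+1)p^3/\delta)}.
\]
The following hold for every $r\in\R^p$.
\begin{enumerate}
\item[(i)] At $r$, the bracket has length at most $\Lambda_\kappa(r)$ with probability at least $1-\delta$.
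\item[(ii)] $\es(\cC(r))\ge c\,\Lambda(r)/\sqrt{\log(2H)}$.
\item[(iii)] Suppose all counts are multiplied by an integer that is at least $4\kappa^2$. Then, at every $r'\in\cC(r)$, the bracket has length at most $3\Lambda(r)$ with probability at least $1-\delta$. Here $\Lambda(r)$ and $\cC(r)$ refer to the original counts.
\end{enumerate}
\end{theorem}

Thus the bracket, which knows nothing about the gaps, competes with any interval designed for $\cC(r)$, up to logarithmic factors in length and sample size. At $r=0$ we have $\cC(0)=\R^p$ and $\Lambda(0)=\max_{P,P'}D(P,P')$, which gives a global formula.

\begin{corollary}\label{cor:all}
In every deterministic episodic MDP with fixed counts,
\[
\frac{c\,\Lambda(0)}{\sqrt{\log(2H)}}\le\es(\R^p)\le4\,\E\max_P|\ip{Y-r}{P}|\le C\,\Lambda(0)\log(2H)\sqrt{\log(2p)}.
\]
In particular, the expected error of evaluating all policies at once is at most $C\log^2(2p)$ times the minimax radius for the single number $V(r)$.
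\end{corollary}

\begin{remark}\label{rem:chain}
The logarithm in the lower bound cannot be removed. Take one state and two actions in each nonterminal layer, with equal counts. Then $V$ is a linear function plus a sum of $H$ absolute values, and $\Lambda(0)\asymp\tau H$. The estimator of \citet{cailow} has error $O(\tau H/\sqrt{\log H})$.
\end{remark}

\section{The Indoor Escape Environment}

We now study a scalable version of the benchmark of \citet{shih}. The states are $\{0,\dots,L\}^2$. The agent moves north or east from $(0,0)$ to $(L,L)$, so $H=2L$. Each pair is observed $n$ times, and $\tau=\sigma/\sqrt n$. In the benchmark, every mean reward is $-1$.

No choice of the pseudo-population size makes the credible interval valid on large grids.

\begin{proposition}\label{prop:fail}
Let $r\equiv-1$ and fix any $\mathcal N>0$. The equal-tailed $(1-\alpha)$ credible interval from \eqref{eq:post} covers $V(r)$ with probability at most $(2/\alpha)e^{-L/(2\pi)}$.
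\end{proposition}

This bound concerns large grids and is vacuous at the size used in their experiments. The failure is caused by an upward shift of order at least $\tau L$. Remark~\ref{rem:chain} suggests that a better estimator might remove most of the shift. The next theorem shows that none does, even when every mean reward is known to within one standard error.

\begin{theorem}\label{thm:grid}
Let $\mathcal B=\{r:|r_e+1|\le\tau\text{ for all }e\}$. There are universal constants $c,C>0$ such that the following hold on the $L\times L$ grid.
\begin{enumerate}
\item[(i)] For every $L\ge1$,
\[
c\,\tau L\le\es(\mathcal B)\le\es(\R^p)\le C\,\tau L.
\]
For every $r$ and $\delta\in(0,1)$, the bracket has length at most $C\tau\big(L+\sqrt{L\log(2/(\alpha\delta))}\big)$ with probability at least $1-\delta$.
\item[(ii)] For every $\eta>0$ and all $L\ge L_0(\eta)$, every estimator with $\sup_{r\in\mathcal B}|\E_r\hat V-V(r)|\le c\,\tau L$ satisfies
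\[
\sup_{r\in\mathcal B}\operatorname{Var}_r(\hat V)\ge\tau^2\exp(L^{1/2-\eta}).
\]
\end{enumerate}
\end{theorem}

The proof arranges rewarding blocks in two ways. In one they line up along a route, so a policy can visit them all. In the other they lie across the direction of travel, so a policy can visit only a few. Each position is equally likely to be rewarding in both arrangements. The first-order difference between the two data distributions then cancels, and their distance is essentially squared. Repeating this at larger scales drives the distance to zero while the difference in value stays proportional to the side length.

\begin{remark}
An episode uses each pair at most once. By Remark~\ref{rem:adapt}, both lower bounds in Theorem~\ref{thm:grid} hold after $n$ episodes of any exploration strategy. They apply to any estimator, including one based on a neural network. We do not claim that the rate in the number of episodes is attainable.
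\end{remark}

\section{Conclusion}

In the models studied here, maximization bias sets the scale of the uncertainty in an optimal value. A bracket from a few posterior draws leaves room for this bias and is optimal up to logarithmic factors. On the gridworld it is optimal up to a constant, and further bias correction has a prohibitive cost in variance.

The upper bounds require known transitions and a tabular model. We have not determined the optimal width for stochastic transitions with unequal counts, or when the learner designs its own experiments. The constants in the lower bounds are small and have not been optimized.

\appendix
\section{Appendix: Proofs for Theoretical Results}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Auxiliary Lemmas}

The three lemmas below are standard tools. We write $\|\cdot\|_1$ for the total mass norm of a signed measure, so that the total variation distance $\mathrm{TV}$ is half the $\|\cdot\|_1$ distance.

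\begin{lemma}\label{lem:two}
Let $\pi_0,\pi_1$ be priors on $\cC$ with $\pi_0(V\le v)\ge7/8$ and $\pi_1(V\ge v+2\Delta)\ge7/8$. If the two marginal laws of $Y$ have $\mathrm{TV}\le1/8$, then $\es(\cC)\ge\Delta$.
\end{lemma}
\begin{proof}
Suppose an estimator achieves a radius smaller than $\Delta$. The event $\{\hat V>v+\Delta\}$ then has probability at most $3/8$ under the first marginal and at least $5/8$ under the second. This contradicts the bound on $\mathrm{TV}$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $k\ge1$ and $M_k=\sqrt{k/(4\mathrm e)}$. If two probability measures on $[-M_k,M_k]$ have the same first $k$ moments, then their convolutions with $N(0,1)$ have $\mathrm{TV}\le2^{-k}$.
\end{lemma}
\begin{proof}
The density of $\nu*N(0,1)$ relative to $N(0,1)$ is $\sum_j(\int t^jd\nu)\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. By Cauchy--Schwarz and $j!\ge(j/\mathrm e)^j$,
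\[
(2\,\mathrm{TV})^2\le\sum_{j>k}\frac{4M_k^{2j}}{j!}\le4\sum_{j>k}4^{-j}\le4^{1-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
For every integer $k\ge1$, each of the following is satisfied by some pair of probability measures $\nu_0,\nu_1$ with the same first $k$ moments.
\begin{enumerate}
\item[(i)] With $b_k=1/(400k^2)$, the measure $\nu_0$ is supported on $[-1,0]$, the measure $\nu_1$ is supported on $[-1,0]\cup\{b_k\}$, and $\nu_1(\{b_k\})\ge0.99$.
\item[(ii)] Both measures are supported on $[-1,1]$, and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/k$ for a universal $c_0>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) is the dual form of Bernstein's theorem on polynomial approximation of $|t|$; see \citet{lepski} and \citet{cailow}.

For (i), let $t_j=(\cos(j\pi/k)-1)/2$ for $0\le j\le k$. Lagrange interpolation gives weights $w_j$ with $f(b_k)=\sum_jw_jf(t_j)$ for every polynomial $f$ of degree at most $k$. They sum to one. Since $b_k>t_0>\dots>t_k$, the sign of $w_j$ is $(-1)^j$. Take $f(t)=T_k(1+2t)$, where $T_k$ is the Chebyshev polynomial. Then $f(t_j)=(-1)^j$, so
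\[
\sum_j|w_j|=T_k(1+2b_k)\le\cosh(2k\sqrt{b_k})=\cosh(0.1)<1.01.
\]
Hence $a=\sum_jw_j^-<0.005$. Set
\[
\nu_0=\frac{\sum_jw_j^+\delta_{t_j}}{1+a},\qquad \nu_1=\frac{\delta_{b_k}+\sum_jw_j^-\delta_{t_j}}{1+a}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

Fix an optimal occupancy vector $x^*$ for $r$. If $\overline V<V(r)$, then $\ip{z^{(j)}}{x^*}<-\ip z{x^*}$ for every $j$. These $m+1$ variables are independent and identically distributed, so this has probability $1/(m+1)\le\alpha/2$.

The Gaussian vectors $z+z^{(1)}$ and $z-z^{(1)}$ are independent. Given $\hat x$, therefore,
\[
\ip{Y-z^{(1)}}{\hat x}\sim N(\ip r{\hat x},2\|\hat x\|^2).
\]
Thus $\underline V\le\ip r{\hat x}\le V(r)$ with probability $1-\alpha/2$. \qed

\medskip
We also record a simple bound on the length. Suppose $|\ip w{x^\rho}|\le b$ for all policies $\rho$ and all $w\in\{z,z^{(1)},\dots,z^{(m)}\}$. Then $\overline V\le V(r)+2b$, and
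\[
\ip{Y-z^{(1)}}{\hat x}\ge V(Y+z^{(1)})-2b\ge V(r)-4b.
\]
Consequently
\begin{equation}\label{eq:len}
\overline V-\underline V\le6b+\sqrt2\,q\max_\rho\|x^\rho\|,\qquad\text{where } q\le\sqrt{2\log m}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{Upper bound.} With probability at least $1-\delta$, every coordinate of the $m+1$ noise vectors is at most $\tau\sqrt{2\log(2(m+1)p/\delta)}$ in absolute value. Apply \eqref{eq:len} with $b$ equal to $H$ times this number, and use $\|x^\rho\|\le\tau H$. Taking $\alpha=\delta=1/8$ gives the bound on $\es$.

\paragraph{Lower bound.} By scaling, assume $\tau=1$. Let $k=\lceil\log_2(8p)\rceil$ and take $\nu_0,\nu_1$ from Lemma~\ref{lem:mom}(i). Fix two actions at each nonterminal state. The prior $\pi_i$ acts independently at each such state $s$. It picks one of the two actions, $a_s$, by a fair coin, draws $t_s\sim\nu_i$ independently, and gives $a_s$ the mean reward $M_kt_s$. All other actions have mean reward zero.

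Given the coins, Lemma~\ref{lem:tv} bounds the distance between the two laws of $Y$ by $p2^{-k}\le1/8$. Averaging over the coins cannot increase it.

Under $\pi_0$, no mean reward is positive and every nonterminal state has an action with mean reward zero. Hence $V=0$.

Under $\pi_1$, let $\rho$ play $a_s$ if $t_s=b_k$, and the other of the two fixed actions otherwise. Given $(t_s)_s$, the actions $\rho(s)$ are still independent fair choices. So $\rho$ is independent of $(t_s)_s$. Its value is $M_kb_k(H-R)$, where
\[
R=\sum_sx^\rho_{(s,\rho(s))}\mathbf 1\{t_s\ne b_k\}.
\]
By independence, $\E R\le0.01H$. Markov's inequality gives $V\ge M_kb_kH/2$ with probability at least $0.98$. Lemma~\ref{lem:two} now yields $\es\ge M_kb_kH/4\ge cH/k^{3/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor:all}}

Fix $r$ and write $g=g_r$ and $\Lambda_\kappa=\Lambda_\kappa(r)$. Considering separately the pairs that do and do not satisfy the constraint in the definition of $\Lambda_\kappa$, we obtain
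\begin{equation}\label{eq:key}
\kappa D(P,P')\le\Lambda_\kappa+g(P)+g(P')\qquad\text{for all }P,P'\text{ and all }\kappa>0.
\end{equation}

\paragraph{A chaining bound.} Whenever state $v$ is reachable from state $u$, fix a path $[u,v]$ between them that maximizes the total mean reward. Let $P^*$ be the chosen path from $s_0$ to the terminal state. Let $\mathcal F$ consist of $P^*$ and all nonzero vectors of the forms
\[
[u,v]+[v,v']-[u,v'],\qquad e-[u,v]\quad\text{for an edge $e$ from $u$ to $v$}.
\]
There are at most $p+1$ states, so $|\mathcal F|\le\binom{p+1}3+p+1\le2p^3$. For $w\in\R^p$, put $\Xi(w)=\max_{x\in\mathcal F}|\ip wx|/\|x\|$. With $J=\lceil\log_2H\rceil$, we claim that
\begin{equation}\label{eq:chain}
|\ip wP|\le\frac{(J+2)\,\Xi(w)}\kappa\,\big(\Lambda_\kappa+2g(P)\big)\qquad\text{for all }P,\ w\text{ and }\kappa>0.
\end{equation}

For $0\le j\le J$, call a layer a level-$j$ checkpoint if its index is $H$ or a multiple of $2^j$. Form $P_j$ by joining the states of $P$ at consecutive level-$j$ checkpoints with the chosen paths. Put $P_{-1}=P$. Then $P_J=P^*$. Also $g(P_j)\le g(P)$, because each replaced piece is optimal.

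For $0\le j\le J$, the paths $P_{j-1}$ and $P_j$ meet at every level-$j$ checkpoint. Between consecutive checkpoints, their difference is zero or belongs to $\mathcal F$. It has the second form if $j=0$ and the first form otherwise. Each such difference is also the sum of the detours of $(P_{j-1},P_j)$ in that time interval. The triangle inequality and \eqref{eq:key} give
\[
|\ip w{P_{j-1}-P_j}|\le\Xi(w)\,D(P_{j-1},P_j)\le\Xi(w)\,\big(\Lambda_\kappa+2g(P)\big)/\kappa.
\]
Finally, $|\ip w{P^*}|\le\Xi(w)D(P^*,P^*)\le\Xi(w)\Lambda_\kappa/\kappa$. Adding these $J+2$ bounds proves \eqref{eq:chain}.

\paragraph{Part (i).} Let $\lambda=\sqrt{2\log(4(m+1)p^3/\delta)}$, so that $\kappa=16(J+2)\lambda$. With probability at least $1-\delta$, each of the $m+1$ noise vectors $w$ has $\Xi(w)\le\lambda$. On this event, \eqref{eq:chain} gives
\[
|\ip{z\pm z^{(j)}}P|\le\tfrac18\Lambda_\kappa+\tfrac14g(P)\qquad\text{for all $P$ and $j$}.
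\]
It follows that $\overline V\le V(r)+\Lambda_\kappa/8$. Let $\hat P$ be the path selected by the algorithm. Then
\[
V(r)-\tfrac18\Lambda_\kappa\le\ip{Y+z^{(1)}}{P^*}\le\ip{Y+z^{(1)}}{\hat P}\le V(r)+\tfrac18\Lambda_\kappa-\tfrac34g(\hat P),
\]
so $g(\hat P)\le\Lambda_\kappa/3$. Therefore
\[
\ip{Y-z^{(1)}}{\hat P}\ge V(r)-\tfrac18\Lambda_\kappa-\tfrac54g(\hat P)\ge V(r)-\tfrac{13}{24}\Lambda_\kappa.
\]
By \eqref{eq:key}, $\kappa\|\hat P\|\le5\Lambda_\kappa/3$. Since $q\le\lambda\le\kappa/32$, we get $\sqrt2q\|\hat P\|\le\Lambda_\kappa/12$. The length is at most $(\frac18+\frac{13}{24}+\frac1{12})\Lambda_\kappa\le\Lambda_\kappa$.

\paragraph{Part (ii).} Write $\es=\es(\cC(r))$. Let $(P,P')$ attain $\Lambda(r)$, and let $C_1,\dots,C_u$ be its detours. A path $R$ inside $P\cup P'$ chooses one side of each detour. The opposite choices give a path $R'$ with $R+R'=P+P'$, so
\[
g(R)\le g(R)+g(R')=g(P)+g(P')\le\Lambda(r).
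\]
Keep the edges of one of $P$, $P'$ or $P\cup P'$, give them rewards in a fixed bounded range, and give all other edges the reward $-B$. For $B$ large enough, every such reward vector lies in $\cC(r)$, and its optimal paths use only the kept edges. All priors below have this form.

First keep only $R\in\{P,P'\}$. Compare the rewards $0$ and $\tau_e^2/(4\|R\|)$ on its edges. The standardized means of $Y$ differ by a vector of Euclidean length $1/4$, so $\mathrm{TV}\le1/8$. The values differ by $\|R\|/4$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:lin}
\max(\|P\|,\|P'\|)\le8\es.
\end{equation}

If there are no detours, we are done. Otherwise, for a nonempty $I\subseteq\{1,\dots,u\}$, put
\[
S_1(I)=\sum_{i\in I}\|C_i\|,\qquad S_2(I)=\Big(\sum_{i\in I}\|C_i\|^2\Big)^{1/2}.
\]
The detours have disjoint supports, so $S_2(I)\le\|P-P'\|\le16\es$. With $C_0=23/c_0$, we claim that for every integer $k\ge\log_2(8|I|)$,
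\begin{equation}\label{eq:mm}
S_1(I)\ge C_0kS_2(I)\quad\Longrightarrow\quad\es\ge c\,S_1(I)/\sqrt k.
\end{equation}

Keep $P\cup P'$. For $i\in I$, give each edge $e$ of $C_i$ the reward $t_i\tau_e^2(C_i)_e/\|C_i\|$. Give the remaining kept edges the reward zero. After standardization, the $t_i$ multiply orthonormal vectors. The informative part of the data thus consists of independent variables $N(t_i,1)$.

The two sides of detour $i$ have total rewards $a_it_i$ and $-a_i't_i$, where $a_i,a_i'\ge0$ and $a_i+a_i'=\|C_i\|$. Hence
\[
V=\sum_{i\in I}\Big(\frac{a_i-a_i'}2\,t_i+\frac{\|C_i\|}2\,|t_i|\Big).
\]
Draw the $t_i/M_k$ independently from $\nu_0$, or independently from $\nu_1$, as given by Lemma~\ref{lem:mom}(ii). By Lemma~\ref{lem:tv}, the two laws of $Y$ have $\mathrm{TV}\le|I|2^{-k}\le1/8$. The prior means of $V$ differ by at least $G=c_0M_kS_1(I)/(2k)$, and both prior variances are at most $M_k^2S_2(I)^2$. Under the hypothesis of \eqref{eq:mm}, Chebyshev's inequality bounds the probability of a deviation larger than $G/4$ by $64/23^2<1/8$. Lemma~\ref{lem:two} gives $\es\ge G/4$, proving \eqref{eq:mm}.

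Take $k=\lceil\log_2(8|I|)\rceil$. If the hypothesis of \eqref{eq:mm} fails, then $S_1(I)\le16C_0k\es$. In either case,
\begin{equation}\label{eq:weak}
\es\ge c\,S_1(I)/\log(8|I|).
\end{equation}

Now let $k=\lceil\log_2(8H)\rceil$, $u_0=\lceil(2C_0k)^2\rceil$ and $S=\sum_{i\le u}\|C_i\|$. Suppose the $\min(u,u_0)$ largest detours contribute at least $S/2$. Then \eqref{eq:weak} gives $\es\ge cS/\sqrt k$, because $\log(8u_0)\le C\sqrt k$. Otherwise, let $I$ index the remaining detours. Then $S_1(I)\ge S/2$, and each of them has norm at most $S/u_0$. So
\[
S_2(I)\le S/\sqrt{u_0}\le S_1(I)/(C_0k).
\]
Since $|I|\le H$, \eqref{eq:mm} again gives $\es\ge cS/\sqrt k$. Together with \eqref{eq:lin}, this shows that $\Lambda(r)=\|P\|+S\le C\sqrt k\,\es$.

\paragraph{Part (iii).} With the larger counts, part (i) bounds the length by $\Lambda_{1/2}(r')$, computed with the original counts. Let $(P,P')$ attain this maximum and write $D=D(P,P')$. By \eqref{eq:key} with $\kappa=1$ and the definition of $\cC(r)$,
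\[
D\le\Lambda(r)+g(P)+g(P')\le3\Lambda(r)+g_{r'}(P)+g_{r'}(P')\le3\Lambda(r)+D/2.
\]
Thus $\Lambda_{1/2}(r')=D/2\le3\Lambda(r)$. \qed

\paragraph{Corollary~\ref{cor:all}.} The first inequality is part (ii) at $r=0$. The second follows from $|V(Y)-V(r)|\le\max_P|\ip zP|$ and Markov's inequality. For the third, use \eqref{eq:chain} with $r=0$ and $\kappa=1$, together with $\E\,\Xi(z)\le\sqrt{2\log(4p^3)}$. The final statement follows because $H\le p$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

By Section~\ref{sec:post}, a posterior draw of the value is $V(r)+\max_P\ip wP$. Under the joint law of the data and the draw, the coordinates of $w$ are independent $N(0,v)$ for some $v>0$. Restricting to paths through all the states $(i,i)$ gives
\[
\max_P\ip wP\ge\sqrt{2v}\sum_{i=1}^L\max(G_i,G_i'),
\]
where the $G_i$ and $G_i'$ are independent standard normal variables. The sum has mean $L/\sqrt\pi$ and is $\sqrt L$-Lipschitz. By Gaussian concentration, it is nonpositive with probability at most $e^{-L/(2\pi)}$. Coverage requires the posterior to put mass at least $\alpha/2$ on $(-\infty,V(r)]$. Markov's inequality completes the proof. \qed

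\subsection{Proof of Theorem~\ref{thm:grid}}

\paragraph{Upper bound.} There are at most $4^L$ paths, each with $\|P\|=\tau\sqrt{2L}$. With probability at least $1-\delta$, inequality \eqref{eq:len} holds with
\[
b=\tau\sqrt{2L}\sqrt{2\log(2(m+1)4^L/\delta)}.
\]
This gives the stated length. Taking $\alpha=\delta=1/8$ gives $\es(\R^p)\le C\tau L$.

\paragraph{Blocks and arrays.} For the lower bounds, scale the deviations $r_e+1$ so that $\tau=1$, and put $\mu=2^{-14}$. We will \emph{mark} some east edges. A marked edge has mean reward $-1+\mu$, and every other edge has mean reward $-1$. These rewards lie in $\mathcal B$. The value $V$ equals $-2L$ plus $\mu$ times the largest number of marks on a path.

A \emph{block} of side $\ell$ at $(a,a')$ is the set of east edges leaving the states in $[a,a+\ell)\times[a',a'+\ell)$. Its \emph{score} is the largest number of its marked edges on a path from $(a,a')$ to $(a+\ell,a'+\ell)$. No path in the grid collects more marks from a block than its score.

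An \emph{array} with $k$ lanes and $K$ stages consists of the disjoint blocks of side $\ell$ at
\[
\ell\,(t+j,\ t+k-1-j),\qquad0\le t<K,\quad0\le j<k.
\]
Here $t$ is the stage and $j$ is the lane. The array fits in a block of side $(K+k)\ell$ and has two properties.
\begin{enumerate}
\item[(a)] A path uses edges from at most one block in each stage. Indeed, of two blocks in the same stage, one lies strictly to the right of and below the other.
\item[(b)] The blocks of a lane meet corner to corner, so one path can collect all their scores.
\end{enumerate}

\paragraph{The recursion.} At each level $i\ge0$, we define two random markings of a block of side $\ell_i$, called \emph{high} and \emph{low}. At level $0$, we set $\ell_0=1$. The single edge is marked in a high block and unmarked in a low block.

For $i\ge1$, let
\[
k_i=2^{i+1},\qquad K_i=k_i^2,\qquad\ell_i=(K_i+k_i)\ell_{i-1}.
\]
A level-$i$ block contains an array of level-$(i-1)$ blocks with $k_i$ lanes and $K_i$ stages, and has no other marks. Draw $U$ uniformly from $\{0,\dots,k_i-1\}$.
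\begin{itemize}
\item In a high block, the sub-blocks in lane $U$ are high and the rest are low.
\item In a low block, the sub-blocks in stages $t\equiv U\pmod{k_i}$ are high and the rest are low.
\end{itemize}
Given their types, the sub-blocks are marked independently. In both cases, exactly $K_i$ sub-blocks are high, and each sub-block is high with probability $1/k_i$.

\paragraph{The scores stay apart.} Put $v_0=\Delta_0=1$, $v_i=K_iv_{i-1}$ and $\Delta_i=(K_i-k_i)\Delta_{i-1}$. By induction, a high block always has score $v_i$, and a low block always has score at most $v_i-\Delta_i$. The first assertion follows from (a) and (b). The second follows from (a), since $K_i-k_i$ stages of a low block contain only low sub-blocks. Moreover, $v_i\le\ell_i$, and
\begin{equation}\label{eq:gap}
\frac{\Delta_i}{\ell_i}=\prod_{j=1}^i\frac{k_j-1}{k_j+1}\ge\frac35\Big(1-\sum_{j\ge2}2^{-j}\Big)\ge\frac14.
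\end{equation}

\paragraph{The data distributions merge.} Let $\delta_i$ be the $\|\cdot\|_1$ distance between the marginal laws of the observations in a high and a low block of level $i$. Pinsker's inequality gives $\delta_0\le\mu$.

Write $\mathsf P$ and $\mathsf P+\mathsf D$ for the low and high laws at level $i-1$. Given the set $A$ of high sub-blocks, the observations in the array have law
\begin{equation}\label{eq:expand}
\bigotimes_j\big(\mathsf P+\mathbf 1\{j\in A\}\mathsf D\big)=\sum_{T\subseteq A}\mathsf D^{\otimes T}\otimes\mathsf P^{\otimes T^c},
\end{equation}
where $j$ now ranges over all sub-blocks. The term indexed by $T$ has norm $\delta_{i-1}^{|T|}$. After averaging over $A$, its coefficient is $\Pr(T\subseteq A)$. For $|T|\le1$, this coefficient is the same in a high and a low block, so those terms cancel. Since $|A|=K_i$ in both cases,
\[
\delta_i\le2\sum_{j\ge2}\binom{K_i}j\delta_{i-1}^j\le2(K_i\delta_{i-1})^2=2^{4i+5}\delta_{i-1}^2,
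\]
provided $K_i\delta_{i-1}\le1$. Induction from $\delta_0\le2^{-14}$ verifies this condition and gives
\begin{equation}\label{eq:delta}
\delta_i\le2^{-(2^i+4i+13)}.
\end{equation}

From now on, let $i$ be the smallest integer with $2^i\ge3\log_2L$. Then $\delta_i\le L^{-3}$ by \eqref{eq:delta}. Also
\[
\ell_i\le2^{i^2+4i}=\exp\big(O((\log\log L)^2)\big)=L^{o(1)}.
\]

\paragraph{Lower bound in (i).} For large $L$, place $\lfloor L/\ell_i\rfloor$ independent level-$i$ blocks corner to corner along the diagonal. Make them all high under one prior and all low under the other. The two laws of $Y$ have $\mathrm{TV}\le L\delta_i\le1/8$. By \eqref{eq:gap}, every value under the first prior exceeds every value under the second by at least
\[
\mu\lfloor L/\ell_i\rfloor\Delta_i\ge\mu L/8.
\]
Lemma~\ref{lem:two} gives $\es(\mathcal B)\ge\mu L/16$. For the finitely many remaining $L$, comparing one mark with none gives $\es(\mathcal B)\ge\mu/2$, and we adjust $c$.

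\paragraph{Part (ii).} We add one more step to make the distance much smaller. It is the dual form of the square-root lower bound on the degree needed to approximate the OR function \citep{nisan}.

Let $L$ be large, and put
\[
k=\lfloor L/(2\ell_i)\rfloor,\qquad d=\lfloor\sqrt{k/2005}\rfloor=L^{1/2-o(1)}.
\]
Place in the grid an array of level-$i$ blocks with $k$ lanes and $k$ stages. Each lane will be entirely high or entirely low. If some lane is high, the total score is $kv_i$. If none is, the score is between $0$ and $k(v_i-\Delta_i)$.

Take the measures of Lemma~\ref{lem:mom}(i) with $d$ matching moments, and apply the affine map $t\mapsto(b_d-t)/(1+b_d)$. This gives two laws for a variable $u\in[0,1]$ with the same first $d$ moments. Under the first, $u\ge1/(400d^2+1)\ge5/k$. Under the second, $u=0$ with probability at least $0.99$. Given $u$, make each lane high with probability $u$, independently.

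Under the first prior, some lane is high with probability at least $1-\mathrm e^{-5}>0.99$. The mean score is therefore at least $0.99kv_i$. Under the second, the mean score is at most $kv_i-0.99k\Delta_i$. By \eqref{eq:gap}, we have $v_i\le4\Delta_i$ and $k\Delta_i\ge L/16$. Hence the prior means of $V$ differ by at least $0.95\mu k\Delta_i\ge\mu L/20$.

The laws of the observations in a high and a low lane are at $\|\cdot\|_1$ distance at most $k\delta_i$. Expand as in \eqref{eq:expand}, now over lanes. The coefficient of $T$ is $\E u^{|T|}$, so all terms with $|T|\le d$ cancel. Since $k^2\delta_i\le1/2$, the two marginal densities $f,f'$ of $Y$ satisfy
\[
\|f-f'\|_1\le\sum_{j>d}\binom kj(k\delta_i)^j\le\sum_{j>d}(k^2\delta_i)^j\le2^{-d}.
\]

Suppose $\hat V$ has bias at most $\mu L/80$ on $\mathcal B$. Let $s^2$ be the supremum of its variance on $\mathcal B$, and put $W=\hat V+2L$. We regard any internal randomness of the estimator as part of the data. The means of $W$ under $f$ and $f'$ differ by at least $\mu L/40$. On the supports of both priors, $0\le V+2L\le\mu L$, so $\E_rW^2\le s^2+4\mu^2L^2$. By Cauchy--Schwarz,
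\[
\Big(\frac{\mu L}{40}\Big)^2\le\|f-f'\|_1\int W^2(f+f')\le2^{1-d}\big(s^2+4\mu^2L^2\big).
\]
Thus $s^2\ge\mu^2L^2(2^d/3200-4)$. For every $\eta>0$, this exceeds $\exp(L^{1/2-\eta})$ once $L$ is large enough. Restoring the scale $\tau$ completes the proof. \qed

\end{document}
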